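# Variable Smoothing with a Shift Converges Linearly on Almost Every DC Composite Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yazawa, Kume and Yamada minimize a difference of weakly convex functions, composed with a smooth mapping, by gradient steps on Moreau envelopes. Under a descent assumption, their convergence theorem gives an $\varepsilon$-critical point in $O(\varepsilon^{-3})$ iterations. We shift the argument of each envelope by a running average of its past gradients. The resulting algorithm still has a single loop, and it needs neither the descent assumption nor a smoothing schedule. On every instance, all its cluster points are critical, and bounded runs keep the $O(\varepsilon^{-3})$ bound. On almost every instance, a bounded run converges linearly, and only $O(\log(1/\varepsilon))$ of its iterates fail to be $\varepsilon$-critical. The latter bound is global and is polynomial in a condition number, whose tail under random perturbation we estimate. No semialgebraicity, Kurdyka–Łojasiewicz property or constraint qualification is assumed. For robust phase retrieval, randomness of the measurements alone suffices.

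**Index Terms.** DC composite, variable smoothing, linear convergence, smoothed analysis, robust phase retrieval.

## I. Introduction

In robust phase retrieval, a signal $x\in\mathbb R^d$ is to be recovered from numbers $b_i\approx\langle a_i,x\rangle^2$, some of which are outliers. Yazawa, Kume and Yamada [1] apply a DC (difference-of-convex) loss, such as the capped or trimmed $\ell_1$ norm, to the residuals. Their model belongs to the following class.

**Problem I.1** (DC composite problem [1, Problem I.2]). Minimize $F:=(f-g)\circ S$ over $\mathbb R^d$, where

- (a) $f,g:\mathbb R^n\to\mathbb R$ are $\eta$-weakly convex with $\eta>0$, are Lipschitz with constants $L_f,L_g>0$, and have computable proximity operators;
- (b) $S:\mathbb R^d\to\mathbb R^n$ has an $L_{DS}$-Lipschitz derivative $DS$, with $L_{DS}>0$;
- (c) $F$ is bounded below.

The algorithm of [1] takes one Armijo gradient step on $F_k=({}^{\mu_k}f-{}^{\mu_k}g)\circ S$ per iteration. Here ${}^\mu f$ is the Moreau envelope, $\mu_k\downarrow0$ and $\sum_k\mu_k=\infty$. Assuming a global descent inequality for these surrogates, the main theorem [1, Thm. III.7] proves

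$$\min_{\underline k\le k\le\bar k}\|\nabla F_k(x_k)\|\le\Big(C\Big/\sum_{k=\underline k}^{\bar k}\mu_k\Big)^{1/2}.\tag{1}$$

It also proves that the cluster points of a suitable subsequence are critical. Since smoothing causes an error of order $\mu_k$, the choice $\mu_k\propto k^{-1/3}$ gives accuracy $\varepsilon$ in $O(\varepsilon^{-3})$ iterations.

In this paper, we modify the surrogate and obtain the following results.

1. **Every instance.** Without the descent assumption, every cluster point of the whole sequence is critical. The $O(\varepsilon^{-3})$ bound holds whenever $DS$ is bounded along the run (Theorem III.7(a)).
2. **Logarithmic complexity.** For a bounded run, at most $C(\chi^5\log(2/\varepsilon)+\chi^{12})$ iterates fail to be $\varepsilon$-critical, where $\chi$ is a condition number (Theorem III.7(b)).
3. **Almost every instance.** Take any instance, tilt it by a linear function, and translate $f$ and $g$. For almost every such perturbation, $\chi$ is finite and bounded runs converge linearly. The probability that $\chi>t$ is $O(1/t)$ (Theorem III.5 and Corollary III.8).
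4. **Phase retrieval.** For almost all measurements, no perturbation is needed (Theorem IV.1).

**Remark I.2** (Scope). The worst-case exponent is not improved, and our tail bound for $\chi$ has a constant exponential in the dimension. If $DS$ is unbounded along the run, we prove only $O(\varepsilon^{-5})$. Running the method of [1] alongside ours retains (1) wherever its assumption holds. As in [1], the limits are critical points and need not be minimizers.

**Related works.** The order $\varepsilon^{-3}$ goes back to Böhm and Wright [2] and also appears in the constrained DC method [3]. Acceleration gives $\varepsilon^{-5/2}$ for the related nonconvex–concave minimax problems [4]. In the worst case, order $\varepsilon^{-2}$ is unavoidable even for smooth functions in high dimension [5].

Whole-sequence convergence of variable smoothing has been proved under Kurdyka–Łojasiewicz assumptions by Tao [6] and, with polynomial rates, by Xu, Li and Pong [7]. It can fail without such assumptions [8].

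Linear rates are known for the prox-linear method, which solves a subproblem at each step, under an error bound [9]. Regularity of this kind is generic for semialgebraic data [10]. For such data, Davis and Jiang [11] give a first-order method with local, nearly linear convergence. Sun and Sun [12] use a fixed smoothing parameter when $S$ is the identity, and [1] leaves open an extension to nonlinear $S$. Our smoothing parameter is eventually fixed on almost every instance.

Several ingredients below are borrowed. The shifted envelope is a proximal augmented Lagrangian [13]. Short multiplier steps appear in [14]. Adapting a penalty by monitoring a Lyapunov function appears in [15], under a regularity assumption on the inner mapping. The qualitative part of Theorem III.5 follows the approach of [16], [17]. Counting near-critical values is Yomdin's idea [18], and the perturbation model is that of smoothed analysis [19]. To our knowledge, the condition number, its tail bound, its use in place of a constraint qualification, and the resulting complexity bound are new.

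**Notation.** Norms are Euclidean or operator norms, and $\partial$ is the limiting subdifferential. We put

$$L:=L_f+L_g,\qquad \psi(y,z):=f(y)+g(z),\qquad \tilde S(x):=(S(x),S(x)).$$

Vectors in $\mathbb R^{2n}$ are written $Y=(y,z)$ and $\lambda=(u,v)$, with matching decorations. A set is *$r$-separated* if its pairwise distances exceed $r$.

## II. Preliminary

**Fact II.1** (See [20, Ch. 8–10]). The graph of $\partial\psi=\partial f\times\partial g$ is closed. If $u\in\partial f(y)$, then $\|u\|\le L_f$ and

$$f(y')\ge f(y)+\langle u,y'-y\rangle-\tfrac\eta2\|y'-y\|^2\quad(y'\in\mathbb R^n),\tag{2}$$

and likewise for $g$. In particular,

$$\langle\lambda-\lambda',Y-Y'\rangle\ge-\eta\|Y-Y'\|^2\quad(\lambda\in\partial\psi(Y),\ \lambda'\in\partial\psi(Y')).\tag{3}$$

Moreover, $\partial(f\circ S)(x)=DS(x)^T\partial f(S(x))$, and likewise for $g$.

**Definition II.2** (Approximate criticality). Let $r\ge0$. A pair $(x,\lambda)$ is *$r$-critical with witness $Y$* if

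$$\lambda\in\partial\psi(Y),\qquad\|DS(x)^T(u-v)\|\le r,\qquad\|Y-\tilde S(x)\|\le r.$$

Its *value* is

$$\mathcal L(x,\lambda,Y):=f(y)+\langle u,S(x)-y\rangle-g(z)-\langle v,S(x)-z\rangle.$$

A $0$-critical pair is called *critical*.

By Fact II.1, $x$ belongs to a critical pair exactly when $\partial(f\circ S)(x)\cap\partial(g\circ S)(x)\ne\emptyset$. This is DC composite criticality as defined in [1]. Also, any limit of $r_k$-critical pairs with $r_k\to0$ is critical.

**Fact II.3** (Moreau envelope; see [2]). Let $0<\mu\le1/(2\eta)$ and

$${}^\mu\psi(a):=\min_Y\{\psi(Y)+\|Y-a\|^2/(2\mu)\}.$$

Then $\nabla{}^\mu\psi$ is $\mu^{-1}$-Lipschitz, and $\lambda=\nabla{}^\mu\psi(a)$ if and only if $\lambda\in\partial\psi(a-\mu\lambda)$. The minimizer is $a-\mu\lambda$. The same holds for $f$ and $g$.

**Fact II.4** (Measure theory).

(a) [21, Thm. 7.4] Let $\nu$ be a finite Borel measure on $\mathbb R^m$, and let $\nu^*(\theta):=\sup_{r>0}\nu(B(\theta,r))/\operatorname{vol}B(\theta,r)$. Then $\operatorname{vol}\{\nu^*>t\}\le3^m\nu(\mathbb R^m)/t$.

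(b) (Rademacher's theorem and the area formula [22, Ch. 3].) Let $\Gamma:\mathbb R^m\to\mathbb R^m$ be locally Lipschitz. For almost every $\theta$, the map $\Gamma$ has an invertible derivative at every point of $\Gamma^{-1}(\theta)$.

## III. Shifted Variable Smoothing Algorithm for DC Composite Problem

### A. Design of Shifted Surrogate Function

The surrogate of [1] has a bias that no admissible schedule removes quickly.

**Example III.1.** Let $F(x)=|x|-wx$ with $0<w<1$, and put $e:=\min\{w,1-w\}/2$. The only critical point is $0$. The surrogate of [1] has derivative $\operatorname{clip}_{[-1,1]}(x/\mu_k)-w$. If this is at most $e$ in modulus, then $x\ge e\mu_k$. Hence every schedule allowed in [1] gives

$$\sum_k\max\{|\nabla F_k(x_k)|,|x_k|\}=\infty.$$

We cancel the bias with a shift $\bar\lambda=(\bar u,\bar v)$:

$$F^{\langle\mu,\bar\lambda\rangle}(x):=\Big[{}^\mu f(S(x)+\mu\bar u)-\tfrac\mu2\|\bar u\|^2\Big]-\Big[{}^\mu g(S(x)+\mu\bar v)-\tfrac\mu2\|\bar v\|^2\Big].$$

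The choice $\bar\lambda=0$ is the surrogate of [1].

**Lemma III.2** (Properties of the surrogate). Let $0<\mu\le1/(2\eta)$, $\|\bar u\|\le L_f$ and $\|\bar v\|\le L_g$. Put

$$\lambda:=\nabla{}^\mu\psi(\tilde S(x)+\mu\bar\lambda),\qquad Y:=\tilde S(x)-\mu(\lambda-\bar\lambda).$$

(a) The gradient of $F^{\langle\mu,\bar\lambda\rangle}(x)$ in $x$ is $G:=DS(x)^T(u-v)$. Its gradient in $\bar\lambda$ has norm $\mu\|\lambda-\bar\lambda\|$. The pair $(x,\lambda)$ is $\max\{\|G\|,\mu\|\lambda-\bar\lambda\|\}$-critical with witness $Y$.

(b) $|F^{\langle\mu,\bar\lambda\rangle}(x)-\mathcal L(x,\lambda,Y)|\le\frac\mu2\|\lambda-\bar\lambda\|^2$.

(c) $|F^{\langle\mu,\bar\lambda\rangle}(x)-F(x)|\le2L^2\mu$.

*Proof.* Part (a) follows from Fact II.3. The first bracket equals $f(y)+\langle u,S(x)-y\rangle-\frac\mu2\|u-\bar u\|^2$. It also equals

$$\min_{y'}\{f(y')+\langle\bar u,S(x)-y'\rangle+\|S(x)-y'\|^2/(2\mu)\},$$

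which lies in $[f(S(x))-2L_f^2\mu,\ f(S(x))]$. The same computations for $g$ give (b) and (c). ∎

### B. A Condition Number and Its Size under Perturbation

Fix a nonempty compact set $X\subset\mathbb R^d$, and let $M$ be the maximum of $\|DS\|$ on its convex hull.

**Definition III.3.** Let $Z(r)$ be the set of $r$-critical pairs with $x\in X$. The *condition number* is

$$\chi:=\sup_{r>0}\ \max\{\#P: P\subset Z(r)\text{ is $r$-separated}\}\in\mathbb N\cup\{\infty\}.$$

A critical pair is *nondegenerate* if it has a neighborhood $U$ and a constant $\kappa$ such that, for every $r\ge0$, each $r$-critical pair in $U$ lies within $\kappa r$ of it.

Part (a) of the next lemma bounds the change of the multiplier by the change of $x$. This role is usually played by a surjectivity assumption on $DS$.

**Lemma III.4.** Let $(x,\lambda),(x',\lambda')\in Z(s)$ have witnesses $Y,Y'$, and let $\|x-x'\|\le s$. With $C$ depending only on $\eta,L,L_{DS},M$, the following hold.

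(a) If $\chi<\infty$, then $\|\lambda-\lambda'\|\le C\chi^2s$.

(b) If $\|\lambda-\lambda'\|\le s$, then $|\mathcal L(x,\lambda,Y)-\mathcal L(x',\lambda',Y')|\le Cs^2$.

(c) If all pairs in $Z(0)$ are nondegenerate, then $\chi<\infty$.

*Proof.* See Appendix A. ∎

Put $m:=d+2n$. For $\theta=(w,p,q)\in\mathbb R^m$, define

$$F_\theta(x):=f(S(x)+p)-g(S(x)+q)-\langle w,x\rangle.$$

This function satisfies Problem I.1(a) and (b), with inner mapping $(S(x),\langle w,x\rangle)$ and outer functions $(z,t)\mapsto f(z+p)-t$ and $(z,t)\mapsto g(z+q)$. Let $\chi_\theta$ be its condition number on $X$.

**Theorem III.5** (Almost every instance is well conditioned). Let $f,g,S$ satisfy Problem I.1(a) and (b).

(a) There is a constant $C_X$ with the following property. If $\theta$ is uniform on $B(0,\delta)$ with $0<\delta\le1$, then for every $t>0$ we have $\chi_\theta\le t$ with probability at least $1-(C_X/\delta)^m/t$.

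(b) For almost every $\theta\in\mathbb R^m$, all critical pairs of $F_\theta$ are nondegenerate.

*Proof.* See Appendix B. ∎

### C. Proposed Algorithm and Its Convergence Analysis

Each iteration takes one gradient step and then tries to move the shift slightly. The scalar $W_k$ is a fading record of recent progress. The move is accepted when that progress covers its cost.

> **Algorithm 1** (Shifted variable smoothing)
>
> **Input:** $x_1\in\mathbb R^d$, $0<\mu_1\le\min\{1/2,1/(2\eta)\}$, and $\rho,c\in(0,1)$. Set $\bar\lambda_1:=0$ and $W_1:=\sqrt{\mu_1}$.
>
> For $k=1,2,\dots$:
>
> 1. Set $F_k:=F^{\langle\mu_k,\bar\lambda_k\rangle}$, $G_k:=\nabla F_k(x_k)$, $\lambda_k:=\nabla{}^{\mu_k}\psi(\tilde S(x_k)+\mu_k\bar\lambda_k)$ and $D_k:=\|\lambda_k-\bar\lambda_k\|$.
> 2. Let $\gamma_k$ be the first $\gamma$ among $\mu_k,\rho\mu_k,\rho^2\mu_k,\dots$ with $F_k(x_k-\gamma G_k)\le F_k(x_k)-c\gamma\|G_k\|^2$. Set $x_{k+1}:=x_k-\gamma_kG_k$.
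> 3. Set $\bar\lambda^+:=\bar\lambda_k+\mu_k(\lambda_k-\bar\lambda_k)$, $J_k:=F^{\langle\mu_k,\bar\lambda^+\rangle}(x_{k+1})-F_k(x_{k+1})$ and $r_k:=\big((\gamma_k/\mu_k)\|G_k\|^2+W_k\big)^{1/2}$.
> 4. By default, set $\mu_{k+1}:=\mu_k$, $\bar\lambda_{k+1}:=\bar\lambda_k$ and $W_{k+1}:=(1-\mu_k)W_k+\gamma_k\|G_k\|^2$.
> 5. If $\max\{\mu_k^2D_k^2,J_k\}\le\frac c4\mu_kr_k^2$, reset $\bar\lambda_{k+1}:=\bar\lambda^+$ (a *shift step*). Otherwise, if $\|G_k\|\le\mu_k$, reset $\mu_{k+1}:=\mu_k/2$ and $W_{k+1}:=\sqrt{\mu_{k+1}}$ (a *reduction step*). All remaining iterations are *plain steps*.

Apart from the backtracking, which [1] also uses, an iteration needs a fixed number of proximity operators and one product with $DS(x_k)^T$.

Each $\bar\lambda_k$ is a convex combination of $0$ and subgradients of $\psi$. Hence Lemma III.2 applies and $D_k\le2L$. In particular, $(x_k,\lambda_k)$ is $R_k$-critical, where

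$$R_k:=\max\{\|\nabla F_k(x_k)\|,\ \mu_kD_k\}.$$

Thus $R_k$ accounts for both the gradient in (1) and the smoothing error.

**Lemma III.6** (Properties of Algorithm 1). Put $E_k:=F_k(x_k)+\frac c2W_k$ and $\bar F:=F(x_1)+10L^2\mu_1+2\sqrt{\mu_1}$.

(a) $\displaystyle\min\Big\{1,\frac{\rho(1-c)}{LL_{DS}+8\|DS(x_k)\|^2}\Big\}\le\frac{\gamma_k}{\mu_k}\le1$.

(b) Unless $k$ is a reduction step, $E_{k+1}\le E_k-\frac c4\mu_kr_k^2$.

(c) For every $k$, $F(x_k)+\frac c4\sum_{j<k}\mu_jr_j^2\le\bar F$.

*Proof.* See Appendix C. ∎

Let $\Delta$ be an upper bound for $\bar F-\inf_kF(x_k)$. From now on, $C_0$ denotes constants that depend only on $\eta,L,L_{DS},\mu_1,\rho,c,\Delta$. Constants $C$ may also depend on $M$.

**Theorem III.7** (Convergence theorem). Apply Algorithm 1 to Problem I.1, and let $\varepsilon\in(0,1]$.

(a) We have $\liminf_kR_k=0$, and every cluster point of $(x_k)$ is a DC composite critical point. If $R_k>\varepsilon$ for all $k\le T$, then

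$$T\le C_0(1+M_T^2)\,\varepsilon^{-3},\qquad M_T:=\max_{k\le T}\|DS(x_k)\|\le\|DS(x_1)\|+C_0/\varepsilon.$$

(b) Suppose that $(x_k)\subset X$ and $\chi<\infty$. Then $\inf_k\mu_k\ge1/(C\chi^4)$ and

$$\boxed{\ \#\{k\in\mathbb N:R_k>\varepsilon\}\le C\big(\chi^5\log(2/\varepsilon)+\chi^{12}\big).\ }\tag{4}$$

Moreover, $\sum_kR_k<\infty$, and $(x_k,\lambda_k)$ converges to a critical pair $(x^*,\lambda^*)$.

(c) If, in (b), this pair is nondegenerate, then $\|x_k-x^*\|+R_k=O(\varrho^k)$ for some $\varrho<1$.

*Proof.* See Appendix D. ∎

By (4), the minimum of $R_k$ over any window decays exponentially in the length of the window, whereas (1) decays polynomially.

**Corollary III.8** (Smoothed complexity). Let $f,g,S$ be as in Problem I.1.

(a) For almost every $\theta$, every bounded run of Algorithm 1 on $F_\theta$ satisfies the conclusions of Theorem III.7(b) and (c).

(b) Suppose that $F(x)\ge\alpha\|x\|-\alpha'$ with $\alpha>0$. Let $\theta$ be uniform on $B(0,\delta)$ with $\delta\le\min\{1,\alpha/2\}$, and fix the inputs of the algorithm. Then all runs stay in one ball $X$ and converge linearly almost surely. For $\omega\in(0,1)$, with probability at least $1-\omega$, the bound (4) holds for all $\varepsilon\in(0,1]$ with $\chi$ replaced by $(C_X/\delta)^m/\omega$.

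*Proof.* Problem I.1(c) is used only to make $\Delta$ finite, which is automatic for a bounded run. So (a) follows from Theorem III.5(b), Lemma III.4(c) and Theorem III.7.

In (b), we have $F_\theta(x)\ge\frac\alpha2\|x\|-\alpha'-L$. Lemma III.6(c) therefore gives a ball $X$ and a bound $\Delta$ that do not depend on $\theta$. Now apply (a) and Theorem III.5(a). ∎

## IV. Application to Robust Phase Retrieval

Let $[S(x)]_i:=\langle a_i,x\rangle^2-b_i$, where $a_i^T$ are the rows of $A\in\mathbb R^{n\times d}$ and $n>d$. We consider the losses of [1, Table I], with the decompositions used there.

- **Trimmed $\ell_1$.** Here $f=\|\cdot\|_1$, and $g$ is the sum of the $K$ largest absolute entries. We assume $0\le K<n-d$. The case $K=0$ is the $\ell_1$ loss.
- **Capped $\ell_1$.** Here $f=\|\cdot\|_1$ and $g(z)=\sum_i\max\{|z_i|-\beta,0\}$. Each term of $f-g$ saturates at $h:=\beta$.
- **MCP.** Here $f=\vartheta\|\cdot\|_1$ and $g={}^\beta f$. Each term saturates at $h:=\beta\vartheta^2/2$.

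**Theorem IV.1.** For almost every $(A,b)$, Algorithm 1 applied to the unperturbed model satisfies the conclusions of Theorem III.7(b) and (c) in the following cases:

(a) for the $\ell_1$ and trimmed $\ell_1$ losses, with arbitrary inputs;

(b) for the capped $\ell_1$ and MCP losses, with any inputs such that $\bar F<(n-d)h$.

*Proof.* See Appendix E. ∎

The condition in (b) keeps the run away from regions where at most $d$ measurements are unsaturated. The theorem applies with probability one whenever $(A,b)$ has a density, as in the experiments of [1].

## V. Conclusion

A slowly moving shift removes the bias of variable smoothing without an inner loop. On almost every instance of the DC composite problem, it turns the polynomial guarantee of [1] into a logarithmic one for bounded runs. We have not optimized the powers of $\chi$, and we report no numerical experiments.

## Appendix A: Proof of Lemma III.4

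In (a) and (b), we have $s':=\|Y-Y'\|\le(2+2M)s$.

**(a)** Put $D:=\|\lambda-\lambda'\|$. We may assume $D>s>0$, since the case $s=0$ follows by letting $s\downarrow0$. The idea is to fill the segment between the two multipliers with nearly critical pairs.

Let $\tau:=1/(2\eta)$. For $t\in[0,1]$, put

$$\lambda_t:=(1-t)\lambda+t\lambda',\qquad\hat\lambda_t:=\nabla{}^\tau\psi(Y+\tau\lambda_t),\qquad e:=\tau(\lambda_t-\hat\lambda_t).$$

By Fact II.3, $\hat\lambda_t\in\partial\psi(Y+e)$. So (3) gives

$$\langle\hat\lambda_t-\lambda,e\rangle\ge-\eta\|e\|^2,\qquad\langle\hat\lambda_t-\lambda',e+Y-Y'\rangle\ge-\eta(\|e\|+s')^2.$$

Add these with weights $1-t$ and $t$. Since $\hat\lambda_t-\lambda_t=-2\eta e$ and $\|\hat\lambda_t-\lambda'\|\le D+2\eta\|e\|$, we obtain

$$2\eta\|e\|^2\le(D+2\eta\|e\|)s'+\eta(\|e\|+s')^2.$$

Hence $\|e\|\le C\sqrt{Ds}$. Also, $\|DS(x)^T(u_t-v_t)\|\le(1+LL_{DS})s$.

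Consequently, there is $r=C\sqrt{Ds}$, independent of $t$, such that $(x,\hat\lambda_t)\in Z(r)$ and $\|\hat\lambda_t-\lambda_t\|\le r$. Among the $\chi+1$ pairs with $t=0,1/\chi,\dots,1$, two are within distance $r$. Thus $D/\chi\le3r$, which gives $D\le C\chi^2s$.

**(b)** Applying (2) at $y$ and at $y'$ gives

$$|f(y')-f(y)-\langle u,y'-y\rangle|\le\|u'-u\|s'+\tfrac\eta2s'^2\le Cs^2.$$

In addition, $|\langle u'-u,S(x')-y'\rangle|\le s^2$. The same bounds hold for $g$. So, up to an error $Cs^2$, the difference of the two values is $\langle u-v,S(x')-S(x)\rangle$. The modulus of this term is at most

$$\|DS(x)^T(u-v)\|\,s+\tfrac12LL_{DS}s^2\le Cs^2.$$

**(c)** The set $Z(0)$ is compact and consists of isolated points, so it is finite. By compactness, for all small $r$ the set $Z(r)$ lies in the union of the neighborhoods from Definition III.3. It then lies in a fixed number of balls of radius $\kappa r$. A volume comparison bounds the size of its $r$-separated subsets independently of $r$. For the remaining $r$, use $Z(r)\subset X\times\{\|\lambda\|\le L\}$. ∎

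## Appendix B: Proof of Theorem III.5

The multiplier entries belonging to the extra coordinate of $F_\theta$ are constant, and we omit them. Each $r$-critical pair $(x,\lambda)$ of $F_\theta$ then has some $Y$ with

$$\lambda\in\partial\psi(Y),\qquad\|DS(x)^T(u-v)-w\|\le r,\qquad\|Y-\tilde S(x)-(p,q)\|\le r.$$

Let $\tau:=1/(2\eta)$, and write $\nabla{}^\tau\psi(a)=(u(a),v(a))$. Define the locally Lipschitz map $\Gamma:\mathbb R^m\to\mathbb R^m$ by

$$\Gamma(x,a):=\Big(DS(x)^T\big(u(a)-v(a)\big),\ a-\tau\nabla{}^\tau\psi(a)-\tilde S(x)\Big).$$

It does not depend on $\theta$. Call $(x,a)$, with $a:=Y+\tau\lambda$, a *lift* of the pair. By Fact II.3,

$$\lambda=\nabla{}^\tau\psi(a),\qquad\|\Gamma(x,a)-\theta\|\le\sqrt2\,r.\tag{5}$$

**(a)** For $x\in X$, $\|\theta\|\le1$ and $r\le1$, all lifts lie in one bounded set. Choose a ball $\mathcal B$ of radius $R\ge1$ that contains both the $1$-neighborhood of this set and $X\times\{\|\lambda\|\le L\}$. Let $\ell\ge1$ be a Lipschitz constant on $\mathcal B$ for both $\Gamma$ and $(x,a)\mapsto(x,\nabla{}^\tau\psi(a))$. Define the finite measure

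$$\nu(E):=\operatorname{vol}(\mathcal B\cap\Gamma^{-1}(E)).$$

Let $r\le1$, and consider $N$ pairs over $X$ that are $r$-critical for $F_\theta$ and $r$-separated. The open balls of radius $r/(2\ell)$ about their lifts are disjoint and lie in $\mathcal B$. By (5), $\Gamma$ maps them into $B(\theta,2r)$. Comparing volumes gives

$$N\le(4\ell)^m\nu^*(\theta).$$

For $r>1$, a volume comparison in $\mathcal B$ gives $N\le(3R)^m$.

Put $C_X:=12\ell R$. The claim is trivial for $t\le(3R)^m$. For larger $t$, the inequality $\chi_\theta>t$ implies $\nu^*(\theta)>t/(4\ell)^m$. By Fact II.4(a), the latter event has probability at most $(12\ell R/\delta)^m/t$.

**(b)** Take $\theta$ as in Fact II.4(b), and let $\xi^*$ be the lift of a critical pair. Then $\Gamma(\xi^*)=\theta$. Invertibility of the derivative gives $\|\xi-\xi^*\|\le\kappa'\|\Gamma(\xi)-\theta\|$ for some $\kappa'$ and all $\xi$ near $\xi^*$.

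A nearby $r$-critical pair with small $r$ has its lift near $\xi^*$. By (5), it is within $O(r)$ of the critical pair. For $r$ bounded away from zero, the required inequality holds after enlarging $\kappa$. ∎

## Appendix C: Proof of Lemma III.6

**(a)** Put $H:=LL_{DS}+8\|DS(x_k)\|^2$, and let $\gamma\le(1-c)\mu_k/H$. Then $\gamma\le1/(LL_{DS})$ and $\|G_k\|\le L\|DS(x_k)\|$. Hence $\|DS\|\le2\|DS(x_k)\|$ on the segment from $x_k$ to $x_k-\gamma G_k$.

By Fact II.3, $\nabla F_k$ is Lipschitz on this segment with constant $LL_{DS}+8\|DS(x_k)\|^2/\mu_k\le H/\mu_k$. The descent lemma shows that $\gamma$ passes the Armijo test, which proves (a).

**(b)** In a shift or plain step, $F_{k+1}(x_{k+1})\le F_k(x_{k+1})+\frac c4\mu_kr_k^2$. Since $\mu_kr_k^2=\gamma_k\|G_k\|^2+\mu_kW_k$,

$$E_{k+1}-E_k\le-c\gamma_k\|G_k\|^2+\tfrac c4\mu_kr_k^2+\tfrac c2\big(\gamma_k\|G_k\|^2-\mu_kW_k\big)=-\tfrac c4\mu_kr_k^2.$$

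**(c)** In a reduction step, the Armijo test and Lemma III.2(c) give

$$E_{k+1}\le E_k-\tfrac c4\mu_kr_k^2+3L^2\mu_k+\tfrac12\sqrt{\mu_{k+1}}.$$

Over all reduction steps, the last two terms sum to at most $6L^2\mu_1+\frac32\sqrt{\mu_1}$. Finally, $E_1\le F(x_1)+2L^2\mu_1+\frac12\sqrt{\mu_1}$ and $E_k\ge F(x_k)-2L^2\mu_1$. Summation proves (c). ∎

## Appendix D: Proof of Theorem III.7

Lemma III.6(c) gives

$$\sum_k\gamma_k\|G_k\|^2\le\sum_k\mu_kr_k^2\le4\Delta/c.\tag{6}$$

A reduction step has $R_k\le(1+2L)\mu_k$. A plain step has $\|G_k\|>\mu_k$, and hence $R_k\le(1+2L)\|G_k\|$.

**(a)** Suppose that $R_k>\varepsilon$ for all $k\le T$. Put $\varepsilon':=\varepsilon\min\{\mu_1,1/(2+4L)\}$. The bound for reduction steps shows that $\mu_k\ge\varepsilon'$ for $k\le T+1$.

First consider the indices $k\le T$ with $\|G_k\|\le\varepsilon'$. None is a plain step, and at most $\log_2(\mu_1/\varepsilon')$ are reduction steps. The others are shift steps with $\mu_kD_k>\varepsilon$, so $\frac c4\mu_kr_k^2>\varepsilon^2$. By (6), there are at most $C_0\varepsilon^{-2}$ such indices in all. Each moves $x_k$ by at most $\varepsilon$.

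Every other index $k\le T$ satisfies

$$\gamma_k\|G_k\|^2\ge\frac{\varepsilon^3}{C_0(1+M_T^2)},\qquad\|x_{k+1}-x_k\|\le\frac{\gamma_k\|G_k\|^2}{\varepsilon'}.$$

With (6), this bounds $T$ as claimed. It also bounds the path length up to $T$ by $C_0/\varepsilon$, which gives the bound on $M_T$. The same argument applies from any starting index, so $\liminf_kR_k=0$.

Now let $\bar x$ be a cluster point that is not critical. By compactness of the multipliers, there is $\varepsilon>0$ such that $R_k>\varepsilon$ whenever $x_k\in B(\bar x,\varepsilon)$. For large $k$, reduction steps have $R_k\le\varepsilon$, and shift steps have $\mu_kD_k\le\varepsilon$ by (6). Hence all late iterates in this ball satisfy $\|G_k\|\ge\varepsilon/(1+2L)$.

By (6), the steps starting in the ball have finite total length. The sequence visits $B(\bar x,\varepsilon/2)$ arbitrarily late, so it eventually stays in $B(\bar x,\varepsilon)$. This contradicts $\liminf_kR_k=0$.

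**(b)** By Lemma III.6(a), $\sigma\mu_k\le\gamma_k\le\mu_k$ for some $\sigma\ge1/C$. Thus $\|G_k\|\le r_k/\sqrt\sigma$ for every $k$. The test in line 5 shows that every shift step satisfies

$$\mu_kD_k^2\le r_k^2,\qquad R_k\le r_k/\sqrt\sigma,\qquad R_k\le\|G_k\|+\sqrt{W_k}.\tag{7}$$

**Claim 1.** *There is $\mu^*=1/(C\chi^4)$ such that every iteration with $\mu_k\le\mu^*$ is a shift step.*

Let $k_0$ be the first index with $\mu:=\mu_{k_0}\le\mu^*$, so that $W_{k_0}=\sqrt\mu$. Suppose inductively that $k_0,\dots,k-1$ are shift steps. For these indices $j$, put $\pi_j:=\mu(1-\mu)^{k-1-j}$. Put $\pi_*:=(1-\mu)^{k-k_0}=1-\sum_j\pi_j$. Then

$$\bar\l{}_k=\pi_*\bar\lambda_{k_0}+\sum_j\pi_j\lambda_j,\qquad W_k=\pi_*\sqrt\mu+\sum_j\pi_j\frac{\gamma_j}\mu\|G_j\|^2,$$

where the first left-hand side is the shift $\bar\lambda_k$. The second identity and the Cauchy–Schwarz inequality give

$$\pi_*\le\sqrt{\pi_*}\le\mu^{-1/4}r_k,\qquad\sum_j\pi_j\|G_j\|\le r_k/\sqrt\sigma.\tag{8}$$

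Since $W_j\le(1-\mu)^{j-k}W_k$ and $\mu\le1/2$,

$$\sum_j\pi_j\sqrt{W_j}\le\sqrt{W_k}\sum_{i\ge1}\mu(1-\mu)^{i/2-1}\le3r_k.\tag{9}$$

Since $\mu\sum_{j\le i}\pi_j\le\pi_i$,

$$\sum_j\pi_j\|x_k-x_j\|\le\sum_{i=k_0}^{k-1}\mu\|G_i\|\sum_{j\le i}\pi_j\le r_k/\sqrt\sigma.\tag{10}$$

Lemma III.4(a) gives $\|\lambda_k-\lambda_j\|\le C\chi^2(\|x_k-x_j\|+R_j+R_k)$. Combining this with (7)–(10) and $R_k\le\|G_k\|+\mu D_k$, we obtain

$$D_k\le2L\pi_*+\sum_j\pi_j\|\lambda_k-\lambda_j\|\le C(\mu^{-1/4}+\chi^2)r_k+C\chi^2\mu D_k.$$

Choose $\mu^*$ so small that the last term is at most $D_k/2$. Then

$$D_k\le C(\mu^{-1/4}+\chi^2)r_k.\tag{11}$$

It remains to bound $J_k$. The segment $[\bar\lambda_k,\bar\lambda^+]$ has length $\mu D_k$. For $\bar\lambda$ on it, Fact II.3 gives

$$\|\nabla{}^\mu\psi(\tilde S(x_{k+1})+\mu\bar\lambda)-\bar\lambda\|\le2M\|G_k\|+(1+2\mu)D_k.$$

Lemma III.2(a) therefore yields $J_k\le2\mu^2D_k(M\|G_k\|+D_k)$. With (11),

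$$\max\{\mu^2D_k^2,J_k\}\le C(\sqrt\mu+\chi^4\mu)\,\mu r_k^2.$$

This is at most $\frac c4\mu r_k^2$ once the constant in $\mu^*$ is large enough. Claim 1 follows, and with it $\inf_k\mu_k\ge\min\{\mu_1,\mu^*/2\}$.

**Claim 2.** *For each $\mu$ and each $s>0$, at most $C\chi/\mu$ shift steps have $\mu_k=\mu$ and $s/2<r_k\le s$.*

By (7), the pairs $(x_k,\lambda_k)$ of these steps lie in $Z(s/\sqrt\sigma)$. A maximal $(s/\sqrt\sigma)$-separated subset has at most $\chi$ elements. It divides the steps into at most $\chi$ groups, each of diameter at most $2s/\sqrt\sigma$.

By Lemma III.4(b), the values $\mathcal L$ within one group differ by at most $Cs^2$. By Lemma III.2(b) and (7), each $E_k$ is within $s^2$ of the corresponding value. So $E_k$ varies by at most $Cs^2$ within a group.

No reduction occurs between two indices with the same $\mu$. Hence $E_k$ is nonincreasing between them, and each step of the group lowers it by at least $c\mu s^2/16$. A group therefore contains at most $C/\mu$ steps. This proves Claim 2.

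The distinct values of $1/\mu_k$ form a geometric progression with sum at most $C\chi^4$. So each dyadic range of $r_k$ contains at most $C\chi^5$ shift steps.

We have $\|G_k\|\le LM$, and induction gives $W_k\le\max\{1,L^2M^2\}$. Thus $r_k\le C$. By (7), at most $C\chi^5\log(2/\varepsilon)$ shift steps have $R_k>\varepsilon$.

There are at most $\log_2(C\chi^4)$ reduction steps. A plain step has $\gamma_k\|G_k\|^2\ge\sigma\mu_k^3$, so (6) allows at most $C\chi^{12}$ of them. This proves (4).

The $R_k$ are bounded, so integrating (4) over $\varepsilon$ gives $\sum_kR_k<\infty$. Since $\|x_{k+1}-x_k\|\le R_k$, the sequence $(x_k)$ converges. By Lemma III.4(a), $(\lambda_k)$ is Cauchy. The limit pair is critical.

**(c)** For large $k$, all steps are shift steps with one value $\mu$. Nondegeneracy and (7) give

$$\|(x_k,\lambda_k)-(x^*,\lambda^*)\|\le\kappa r_k/\sqrt\sigma.$$

The value of the limit pair is $F(x^*)$. As in Claim 2, it follows that $|E_k-F(x^*)|\le C'r_k^2$ for some constant $C'$. By (6), $r_k\to0$, so $E_k$ eventually decreases to $F(x^*)$. Lemma III.6(b) now gives

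$$E_{k+1}-F(x^*)\le\Big(1-\frac{c\mu}{4C'}\Big)\big(E_k-F(x^*)\big),\qquad r_k^2\le\frac4{c\mu}\big(E_k-F(x^*)\big).$$

Hence $r_k$, $R_k$ and $\|x_k-x^*\|$ decay geometrically. ∎

## Appendix E: Proof of Theorem IV.1

By Lemma III.6(c), the run lies in $X:=\{F\le\bar F\}$. We show that $X$ is compact and that every critical pair $(x^*,\lambda^*)$ over $X$ is nondegenerate. Lemma III.4(c) and Theorem III.7 then apply. None of the null sets discarded below depends on the inputs.

Write $t_i:=\langle a_i,x\rangle$. For almost every $(A,b)$, the following hold.

- (G1) Any $d$ rows of $A$ are linearly independent.
- (G2) For $x\ne0$, at most $d$ indices satisfy $t_i[S(x)]_i=0$.

To see (G2), note that under (G1) any $d+1$ rows obey a linear relation with all coefficients nonzero. If the corresponding $t_i$ lie in $\{0,\pm\sqrt{b_i}\}$ and are not all zero, this relation confines $b$ to a null set.

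**Step 1: compactness.** At each $x\in X$, more than $d$ residuals are bounded by a fixed constant. These are the untrimmed residuals in case (a) and the unsaturated ones in case (b). By (G1), $X$ is compact.

Call an index *rejected* if $[S(x^*)]_i\ne0$ and $u_i^*=v_i^*$. Fewer than $n-d$ indices are rejected. In case (a), a rejected index has $|v_i^*|=1$, while $\|v^*\|_1\le K$. In case (b), a rejected index is saturated.

**Step 2: the case $x^*=0$.** For almost every $b$, no entry of $b$ vanishes, and $f,g$ are $C^2$ near $-b$. Then $\lambda^*$ depends only on $b$. By Step 1, more than $d$ of the numbers $u_i^*-v_i^*$ are nonzero. So the determinant of

$$H:=2\sum_i(u_i^*-v_i^*)a_ia_i^T$$

is a nonzero polynomial in $A$, and $H$ is invertible for almost every $A$.

A nearby $r$-critical pair with small $r$ has $\lambda-\lambda^*=O(r+\|x\|^2)$. Therefore $\|Hx\|\le r+O(r\|x\|+\|x\|^3)$. Thus $x=O(r)$ and $\lambda-\lambda^*=O(r)$.

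**Step 3: a dimension count for $x^*\ne0$.** By (G2) and Step 1, some index $i$ satisfies

$$(u_i^*-v_i^*)\langle a_i,x^*\rangle\ne0.\tag{12}$$

Let $\mathcal G$ be the set of $(z,u,v)$ such that $u\in\partial f(z)$, $v\in\partial g(z)$, and $z$ has at most $d$ zero entries. On $\mathcal G$, we have $v_j=0$ when $z_j=0$, and $u_j$ is determined by $z_j$ otherwise. So $(z,u,v)\mapsto(z,u+v)$ embeds $\mathcal G$ in the graph of $\partial(f+g)$. That graph is parametrized by $\mathbb R^n$ as in Fact II.3, so $\dim\mathcal G\le n$.

Let $\mathcal E$ be the semialgebraic set of $(A,b,x,u,v)$ such that

- $(S(x),u,v)\in\mathcal G$,
- $\sum_j(u_j-v_j)t_ja_j=0$, and
- $(u_i-v_i)t_i\ne0$ for some $i$.

Fix such an $i$. The point $x$, the element of $\mathcal G$, and the rows $a_j$ with $j\ne i$ determine $t_ia_i$. They hence determine $t_i^2=\langle t_ia_i,x\rangle$, then $a_i$ up to sign, and finally $b$. Consequently,

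$$\dim\mathcal E\le d+n+(n-1)d=nd+n.$$

Apply the $C^1$ cell decomposition theorem [23, Ch. 7] to $\mathcal E$. By the dimension bound, over a neighborhood of almost every $(A,b)$ the set $\mathcal E$ is a finite union of graphs of $C^1$ maps. Fix such an $(A,b)$.

**Step 4: nondegeneracy for $x^*\ne0$.** Let $(x,\lambda)$ be near $(x^*,\lambda^*)$ and $r$-critical with witness $(y,z)$, where $r$ is small. We make it exactly critical by changing the data and $v$ by $O(r)$.

Let $I$ be the set of zero entries of $S(x^*)$, so that $\#I\le d$ by (G2). Put $z_j':=y_j$ for $j\in I$ and $z_j':=z_j$ otherwise. Then $u\in\partial f(z')$ and $\|z'-S(x)\|\le r$.

For the trimmed and capped losses, $g$ is locally independent of the coordinates in $I$, so $v':=v\in\partial g(z')$. For MCP, take $v':=\nabla g(z')=v+O(r)$. In all cases, $(z',u,v')\in\mathcal G$ and $\sum_j(u_j-v_j')t_ja_j=O(r)$.

Take $i$ from (12). The map $a\mapsto(u_i-v_i')\langle a,x\rangle a$ has derivative $(u_i-v_i')(t_i\,\mathrm{Id}+a_ix^T)$ at $a_i$. The eigenvalues of the second factor lie in $\{t_i,2t_i\}$, so this derivative is uniformly invertible near the critical pair. By the implicit function theorem, a change of $a_i$ by $O(r)$ makes the sum vanish. A change of $b$ by $O(r)$ then makes $S(x)=z'$.

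We have produced a point $(A',b',x,u,v')\in\mathcal E$ with $(A',b')=(A,b)+O(r)$. It lies on one of the $C^1$ graphs from Step 3. Hence $(x,\lambda)$ is within $O(r)$ of the finite fiber of $\mathcal E$ over $(A,b)$. In a sufficiently small neighborhood, the nearest point of that fiber is $(x^*,\lambda^*)$. This proves nondegeneracy. ∎
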